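# A PATHWISE CONVERGENCE PROOF FOR EXTRAPOLATED RANDOMIZED PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Necoara, Richtárik, and Patrascu for minibatch randomized projections with extrapolation. It covers the sublinear rate, the linear rates in distance and in function value, and almost sure convergence, with the original constants and the full range of step sizes. The proof rests on one inequality that holds on every sample path and for all feasible points at once. In expectation, this inequality gives the rates. Along a path, it shows that an extrapolated step increases the squared distance to any feasible point by at most the squared length of the step. Almost sure convergence then follows without a supermartingale convergence theorem and without a separability argument. The auxiliary theorem on the objective function and the separate analysis of the expected projection method also become unnecessary.

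**Key words.** convex feasibility, randomized projections, extrapolation, quasi-Fejér sequences, convergence rates

**AMS subject classifications.** 90C25, 90C15, 65K05

## 1. Introduction.

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed, and convex, and consider the problem

$$\text{find}\quad x\in\mathcal X. \tag{1.1}$$

In the model of Necoara, Richtárik, and Patrascu [6], one samples an index $S\sim\mathbf P$ and can project onto a closed convex set $\mathcal X_S$. Every $\mathcal X_S$ contains $\mathcal X$, and $S\mapsto\operatorname{dist}^2_{\mathcal X_S}(x)$ is measurable for each $x$. Infeasibility is measured by the residuals and their mean square:

$$r_S(x)\overset{\rm def}{=}x-\Pi_{\mathcal X_S}(x),\qquad F(x)\overset{\rm def}{=}\tfrac12\mathbf E_S\|r_S(x)\|^2 .$$

The model is called *exact* if $F(x)=0$ implies $x\in\mathcal X$.

**1.1. Projection methods.** Fix $x^0\in\mathbb R^n$, a minibatch size $N$, and deterministic step sizes $\alpha_k>0$. The *randomized projection method* (RPM) is

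$$x^{k+1}=x^k-\alpha_kg^k,\qquad g^k=\frac1N\sum_{i=1}^N r_{S_i^k}(x^k), \tag{1.2}$$

where all the samples $S_i^k\sim\mathbf P$ are independent. We allow $N=\infty$, in which case $1/N=0$ and minibatch averages are read as $\mathbf E_S$. This gives the *expected projection method* (EPM).

**1.2. Conditioning.** Two constants govern the rates. The first is any $L\in(0,1]$ with

$$\|\mathbf E_S\, r_S(x)\|^2\le 2LF(x)\qquad\forall x\in\mathbb R^n. \tag{1.3}$$

The value $L=1$ is always admissible. We put $L_N\overset{\rm def}{=}\frac1N+\left(1-\frac1N\right)L$. The second constant, needed only for linear convergence, is a $\mu>0$ for which *stochastic linear regularity* holds:

$$\mu\operatorname{dist}^2_{\mathcal X}(x)\le 2F(x)\qquad\forall x\in\mathbb R^n. \tag{1.4}$$

**1.3. Extrapolation.** A step with $\alpha_k\le2$ never increases the distance to a feasible point. The theorem of [6] allows step sizes close to $2/L_N$, which can be far larger than $2$. In that range monotonicity holds only on average, and a path can move away from $\mathcal X$ geometrically for arbitrarily many steps (Example 4.3). This suggests using supermartingales, as [6] does. We show that a pathwise argument still works.

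**1.4. Outline.** Section 2 compares our proof with earlier ones. The proof itself consists of one lemma, in section 3, and the deduction of the theorem from it, in section 4.

**1.5. Notation.** The norm is Euclidean, and $\Pi_C$ and $\operatorname{dist}_C$ are the projection onto and the distance to $C$. We write $\mathbf E_S$ for integration over $S\sim\mathbf P$, $\mathbf E_k$ for conditional expectation given $x^k$, and $\mathbf E$ for total expectation.

All expectations below are well defined. The residual $r_S=\nabla\frac12\operatorname{dist}^2_{\mathcal X_S}$ is continuous in $x$ and, as a limit of difference quotients, measurable in $S$. Since $\|r_S(x)\|\le\operatorname{dist}_{\mathcal X}(x)$, each $x^k$ is a bounded random vector and $F$ is finite. As an average of squared distances to convex sets, $F$ is convex, and hence continuous.

## 2. Contributions.

The result we reprove is [6, Theorem 6.3], together with its companions [6, Theorems 6.2, 6.4, and 6.6]. No result of [6] is used in the proof.

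**2.1. Almost sure convergence.** The argument in [6] first averages over the minibatch and then applies the supermartingale convergence theorem. This shows that $\|x^k-z\|$ converges for each fixed $z\in\mathcal X$, outside a null set that depends on $z$. To conclude that the whole sequence converges, one must take $z$ to be a cluster point, which is random. Theorem 6.2 of [6] asserts convergence only of a subsequence, although the proof of Theorem 6.3 uses the whole sequence. The standard way to supply this step is to obtain a common null set from a countable dense subset of $\mathcal X$ [3, Proposition 2.3].

We avoid both tools by keeping a fact that averaging discards: $\langle g^k,x^k-z\rangle\ge0$ for *every* minibatch and *every* $z\in\mathcal X$. It follows that $\|x^k-z\|^2$ can grow by at most $\|x^{k+1}-x^k\|^2$, an error that does not depend on $z$. The estimate that gives the sublinear rate also shows that the sum of these errors has finite expectation. From there the argument is deterministic.

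**2.2. Convergence rates.** All the rates come from one scalar recursion, valid for finite and infinite $N$. The rate in function values also needs the bound $F\le\frac L2\operatorname{dist}^2_{\mathcal X}$. This is proved separately in [6], but it turns out to be a special case of the same recursion. Table 1 lists the savings.

TABLE 1. *Parts of the existing proof and what replaces them.*

| Purpose | Existing proof | This paper |
|---|---|---|
| Control of sample paths | Supermartingale convergence [6, Lemma 6.1] | A nonnegative series with finite mean is finite almost surely |
| Convergence of the whole sequence | Separability argument [3, Proposition 2.3] | Substitute the cluster point into (3.1) |
| $F\le\frac L2\operatorname{dist}^2_{\mathcal X}$ | [6, Theorem 4.1] | One step of recursion (4.1) |
| Rates for EPM | Second computation [6, Theorem 6.6] | The case $N=\infty$ |

**2.3. Related work.** The two computations in Lemma 3.1, an expanded square and the variance of a sample mean, are those of [6] in compact form. We claim no novelty for them or for the telescoping that follows. The minibatch analysis for linear systems is in [8], and extensions to subgradient and Bregman projections are in [5, 10]. Minimizing over $z$ before taking expectations is done in [5, Lemma 4]. Our derivation of the upper bound on $F$ imitates the familiar proof of $\|\nabla f\|^2\le2L(f-\inf f)$ by one gradient step.

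Quasi-Fejér sequences go back to Ermol'ev [4]. Using squared step lengths as the summable errors is the device of Burachik, Graña Drummond, Iusem, and Svaiter [1] for deterministic steepest descent. Our observation is that it applies to almost every path of extrapolated RPM, and we know of no earlier proof of the theorem along these lines. Recent treatments of stochastic iterations, such as [2, Lemma 2.11 and Theorem 3.2] and [7], go through the Robbins–Siegmund theorem [9] and the separability argument. They cover more general settings, in which the sign condition of section 2.1 is not available.

## 3. Properties of one iteration.

Denote the mean squared residual of the minibatch by

$$q_k\overset{\rm def}{=}\frac1N\sum_{i=1}^N\|r_{S_i^k}(x^k)\|^2\ \ge 0 .$$

**LEMMA 3.1.** *For every outcome of the sampling and every $z\in\mathcal X$,*

$$\|x^{k+1}-z\|^2+2\alpha_kq_k\le\|x^k-z\|^2+\alpha_k^2\|g^k\|^2. \tag{3.1}$$

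*Moreover,*

$$\mathbf E_k\,q_k=2F(x^k),\qquad \mathbf E_k\|g^k\|^2\le2L_NF(x^k). \tag{3.2}$$

*Proof.* Since $z\in\mathcal X_S$, the optimality condition for the projection gives $\langle r_S(x),\Pi_{\mathcal X_S}(x)-z\rangle\ge0$, that is, $\langle r_S(x),x-z\rangle\ge\|r_S(x)\|^2$. Averaging over the minibatch yields $\langle g^k,x^k-z\rangle\ge q_k$. Expanding $\|x^k-z-\alpha_kg^k\|^2$ now gives (3.1).

The equality in (3.2) is the definition of $F$. Given $x^k$, the vector $g^k$ is the average of $N$ independent vectors with mean $m=\mathbf E_S\,r_S(x^k)$ and variance $2F(x^k)-\|m\|^2$. Hence

$$\mathbf E_k\|g^k\|^2=\|m\|^2+\tfrac1N\left(2F(x^k)-\|m\|^2\right)\overset{(1.3)}{\le}2L_NF(x^k).$$

This also holds for $N=\infty$, where $g^k=m$. ∎

## 4. Convergence analysis.

**4.1. General step sizes.** Put

$$\gamma_k=\alpha_k(2-\alpha_kL_N),\qquad \Sigma_k=\sum_{j<k}\alpha_j,\qquad \hat x^k=\frac1{\Sigma_k}\sum_{j<k}\alpha_jx^j .$$

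**THEOREM 4.1.** *Let $N\in\{1,2,\dots\}\cup\{\infty\}$, and let $x^k$ be given by (1.2).*

(i) *For every $z\in\mathcal X$,*
$$\mathbf E_k\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\gamma_kF(x^k).$$

*Suppose further that $\alpha_k\le 2/L_N-\delta$ for some $\delta>0$ and all $k$.*

(ii) *For every $k\ge1$,*
$$\mathbf E F(\hat x^k)\le\frac{\operatorname{dist}^2_{\mathcal X}(x^0)}{2\delta L_N\Sigma_k}.$$

(iii) *If (1.4) holds, then $\mathbf E\operatorname{dist}^2_{\mathcal X}(x^{k+1})\le(1-\gamma_k\mu)\,\mathbf E\operatorname{dist}^2_{\mathcal X}(x^k)$, and*
$$\frac2L\,\mathbf EF(x^k)\le\mathbf E\operatorname{dist}^2_{\mathcal X}(x^k)\le\operatorname{dist}^2_{\mathcal X}(x^0)\prod_{j<k}(1-\gamma_j\mu).$$

(iv) *If the model is exact and $\Sigma_k\to\infty$, then almost surely $x^k$ and $\hat x^k$ converge to the same random point of $\mathcal X$, and $F(x^k)\to0$.*

*Proof.* (i) Apply $\mathbf E_k$ to (3.1) and use (3.2).

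For the remaining parts, write $d_k=\mathbf E\operatorname{dist}^2_{\mathcal X}(x^k)$ and $f_k=\mathbf EF(x^k)$. Minimize both sides of (3.1) over $z\in\mathcal X$ and then take expectations. For any positive step sizes, this gives

$$d_{k+1}+2\gamma_kf_k\le d_k. \tag{4.1}$$

(ii) Since $\gamma_k\ge\delta L_N\alpha_k$, summing (4.1) gives

$$\sum_{j\ge0}\alpha_jf_j\le\frac{d_0}{2\delta L_N}. \tag{4.2}$$

By convexity of $F$, the left side is at least $\Sigma_k\,\mathbf EF(\hat x^k)$.

(iii) By (1.4) we have $2f_k\ge\mu d_k$, so (4.1) yields $d_{k+1}\le(1-\gamma_k\mu)d_k$. This inequality can be iterated: applied to a step from a point outside $\mathcal X$, it shows that $1-\gamma_k\mu\ge0$. (If there is no such point, all the quantities in (iii) vanish.)

Next, apply (4.1) to a single step with $N=\infty$ and $\alpha_0=1/L$, started at an arbitrary $x$. Then $\gamma_0=1/L$, and $d_1\ge0$ gives $\frac2LF(x)\le\operatorname{dist}^2_{\mathcal X}(x)$. Put $x=x^k$ and take expectations.

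(iv) Let $\varepsilon_k=\alpha_k^2\|g^k\|^2$. From (3.2) and $\alpha_kL_N\le2$ we get $\mathbf E\,\varepsilon_k\le4\alpha_kf_k$. By (4.2), the nonnegative series

$$\sum_{k\ge0}\left(\varepsilon_k+\alpha_kF(x^k)\right)$$

has finite expectation, so it is finite almost surely. Fix a path on which it is finite. Dropping the term $2\alpha_kq_k$ from (3.1) and summing, we obtain

$$\|x^\ell-z\|^2\le\|x^k-z\|^2+\sum_{j\ge k}\varepsilon_j\qquad\forall\,\ell\ge k,\quad\forall z\in\mathcal X. \tag{4.3}$$

In particular, the path is bounded. Also $\liminf_k F(x^k)=0$, because $\sum_k\alpha_k=\infty$. So some subsequence converges to a point $z$ with $F(z)=0$, and $z\in\mathcal X$ by exactness. For this $z$, the right side of (4.3) tends to zero as $k$ runs through the subsequence. Hence $x^\ell\to z$.

Finally, $F(x^k)\to0$ by continuity, and $\hat x^k\to z$ because $\Sigma_k\to\infty$. As an almost sure limit of random vectors, $z$ is a random vector. ∎

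**4.2. Particular step sizes.** The statements of [6] follow by substitution.

*Remark 4.2.* Suppose that $\delta\le\alpha_k\le2/L_N-\delta$. Then $\Sigma_k\to\infty$ and $\gamma_k\ge\delta^2L_N$, so Theorem 4.1 gives [6, Theorems 6.2 and 6.3], with the linear factor $1-\delta^2L_N\mu$.

For a constant step size $\alpha\in(0,2/L_N)$, take $\delta=2/L_N-\alpha$. Part (ii), and part (iii) under (1.4), become

$$\mathbf EF(\hat x^k)\le\frac{\operatorname{dist}^2_{\mathcal X}(x^0)}{2\alpha(2-\alpha L_N)k},\qquad \mathbf E\operatorname{dist}^2_{\mathcal X}(x^k)\le\big(1-\alpha(2-\alpha L_N)\mu\big)^k\operatorname{dist}^2_{\mathcal X}(x^0).$$

These are [6, Theorem 6.4] for finite $N$ and [6, Theorem 6.6] for $N=\infty$. The coefficient $\alpha(2-\alpha L_N)$ is largest at $\alpha=1/L_N$, where the two rates are $L_N/(2k)$ and $(1-\mu/L_N)^k$.

The last example shows that Lemma 3.1 is sharp and that the error term in (4.3) cannot be omitted.

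*Example 4.3.* Let $\mathcal X=\{0\}$ and $\mathcal X_S=\{x:x_S=0\}$, with $S$ uniform on $\{1,\dots,n\}$. Then $r_S(x)=x_Se_S$, where $e_S$ is the $S$th coordinate vector. Conditions (1.3) and (1.4) hold with equality for $L=\mu=1/n$, and equality also holds in (3.1), (3.2), and (4.1).

Take $n=N=4$, $x^0=e_1$, and the optimal step size $\alpha=1/L_N=16/7$. Then $\mathbf E\|x^k\|^2=(3/7)^k$. However, with probability $4^{-4k}$ all the samples in the first $k$ iterations equal $1$, and in that event $\|x^k\|=(9/7)^k$.
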